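# Forward-Only Optimization of Discontinuous Losses at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard thresholds, quantizers and discrete routers produce losses with jumps. We present StretchStep, an optimizer that uses only loss values and adapts the shape of its probe distribution. It finds a $(\delta,\varepsilon)$-stationary point, in Goldstein's sense extended to discontinuous functions, with $\tilde O(d^5/(\delta\varepsilon))$ evaluations. The Lipschitz constant of the smooth pieces and the number of jumps enter only through a logarithm. The best previous bound we know for discontinuous losses scales as $(\delta\varepsilon)^{-4}$. We prove that the new dependence on $\delta$ and $\varepsilon$ is optimal up to logarithms in every dimension $d\ge4$.

On piecewise-smooth losses at radius $T^{-1/2}$, the squared stationarity residual after $T$ evaluations is $\tilde O(1/T)$, and every limit point of the outputs is stationary. A rate of $O(\log T/\sqrt T)$ at this radius was claimed for PolyStep. We give a counterexample to that claim.

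## 1 Introduction

A network with spiking, quantized or routed units has a loss that is smooth between thresholds and jumps across them. The PolyStep paper (Anonymous, 2026) asks what forward passes alone can guarantee on such a loss. Its Theorem 4.3 asserts that, with probe radius of order $t^{-1/2}$, the best squared smoothed gradient among $T$ steps is $O(\log T/\sqrt T)$ and all limit points are conservative-stationary.

That theorem fails as stated (Proposition 4.1). A revised version (Le, 2026) gives a fixed-radius bound with a bias floor instead. The best rate we know for discontinuous losses requires order $(\delta\varepsilon)^{-4}$ evaluations at radius $\delta$ and accuracy $\varepsilon$ (Miasojedow & Zakrzewski, 2026). It gives no decay at radius $T^{-1/2}$.

The difficulty is variance: next to a jump, a loss difference can be of order one however short the probe is. StretchStep never averages losses. It records which probes fall in one sublevel set, and enlarges a Gaussian probe cloud while keeping most of its mass in that set. Either the cloud eventually reaches a better point, or it cannot be enlarged, which certifies stationarity.

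We make three contributions.

- **A near-linear rate.** For every loss of bounded variation along lines, $\tilde O(d^5/(\delta\varepsilon))$ evaluations suffice (Theorem 4.2). To our knowledge, this dependence on $\varepsilon$ at polynomial cost in $d$ is new even for Lipschitz losses.
- **Piecewise-smooth losses.** At radius $T^{-1/2}$, the current output has squared residual $\tilde O(1/T)$. Limit points satisfy a multiplier rule that reduces to Clarke stationarity where the loss is continuous (Corollary 4.4).
- **Optimality.** Every randomized method needs $\Omega(1/(\delta\varepsilon))$ evaluations when $d\ge4$ (Theorem 4.5).

Our statement differs from PolyStep's theorem in two respects. The algorithm is new. Also, our residual is the smallest smoothed gradient over all kernels of radius $\delta$, which is a weaker criterion than prescribing the kernel. For a prescribed kernel, no algorithm can attain the bound of Theorem 4.2 (Proposition 4.6).

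Section 2 covers earlier work, Section 3 the method, Section 4 the guarantees, and Section 5 their limits.

## 2 Background and Related Work

### 2.1 Gradient-Free Optimization of Irregular Losses

Smoothing methods for discontinuous objectives go back to Gupal & Norkin (1977). Ermoliev et al. (1995) introduced mollifier subgradients, and Andrieu et al. (2025) give asymptotic results for Gaussian smoothing. For Lipschitz losses, the standard finite-time criterion is that of Goldstein (1977), following Zhang et al. (2020). Our Definition 3.1 combines the mollifier and Goldstein notions.

**Table 1:** Oracle calls for $(\delta,\varepsilon)$-stationarity, omitting logarithms, polynomial factors in $d$, and constants of the loss.

| Reference | Losses | Oracle | Calls |
|---|---|---|---|
| Lin et al. (2022) | Lipschitz | values | $\delta^{-1}\varepsilon^{-4}$ |
| Kornowski & Shamir (2024) | Lipschitz | values | $\delta^{-1}\varepsilon^{-3}$ |
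| Davis et al. (2022) | Lipschitz | values, gradients | $\delta^{-1}\varepsilon^{-2}$ |
| Davis et al. (2022) | Lipschitz, weakly convex | values, gradients | $\delta^{-1}\varepsilon^{-1}$ |
| Miasojedow & Zakrzewski (2026) | bounded Borel | values | $\delta^{-4}\varepsilon^{-4}$ |
| **Theorem 4.2** | finite line variation, jumps allowed | values | $\delta^{-1}\varepsilon^{-1}$ |

The fifth row comes from optimizing the step size in that paper's Eq. (2), which controls the gradient for a prescribed kernel. The Lipschitz bounds have much better dependence on $d$ than ours. Without any dimension factor, the rate $\delta^{-1}\varepsilon^{-3}$ cannot be improved by zero-respecting first-order methods (Kornowski, 2026).

### 2.2 Shape Adaptation and Hidden Paths

Enlarging a Gaussian while maintaining its probability of hitting a region is the principle of Gaussian adaptation (Kjellström & Taxén, 1981). The moment statistics we use also drive CMA-ES and natural evolution strategies (Hansen, 2016; Wierstra et al., 2014). Our target region comes from Ekeland's variational principle (Ekeland, 1974). The closest complexity analysis is the cutting-plane method of Davis et al. (2022), which also uses volume to trade accuracy against dimension. What we add is a stationarity certificate based on two moments, and a potential that pays for shrinking the cloud.

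Our lower bound hides a path, as in Vavasis (1993). It uses the clock coordinate of Zhang (2009) and a coupling version of the adversary argument of Aaronson (2006).

## 3 Algorithm

### 3.1 Problem Formulation

Let $\mathcal L:\mathbb R^d\to\mathbb R$ be Borel, locally bounded and bounded below. An evaluation returns $\mathcal L(\theta)$ exactly. Balls $B(\theta,\delta)$ are open and Euclidean. For a probability density $\psi$, write $\mathcal L_\psi(\theta)=\int\mathcal L(\theta+z)\psi(z)\,dz$.

**Definition 3.1 (Stationarity residual).** Let $\partial_\delta\mathcal L(\theta)$ be the closure of the set of vectors $\nabla\mathcal L_\psi(\theta)$, where $\psi$ ranges over smooth probability densities with compact support in $B(0,\delta)$. Put
$$\chi_\delta(\theta)=\operatorname{dist}\big(0,\partial_\delta\mathcal L(\theta)\big).$$
The point $\theta$ is *$(\delta,\varepsilon)$-stationary* if $\chi_\delta(\theta)\le\varepsilon$.

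The set $\partial_\delta\mathcal L(\theta)$ is convex and grows with the ball $B(\theta,\delta)$. For a locally Lipschitz loss it is the closed convex hull of the gradients on that ball, which is Goldstein's subdifferential.

**Definition 3.2 (Line variation).** We write $\operatorname{var}_\delta(\theta)\le V$ if, for every direction and almost every line in that direction, $\mathcal L$ has total variation at most $V$ on the intersection of the line with $B(\theta,\delta)$.

A $G$-Lipschitz loss has $V=2G\delta$. Piecewise-smooth losses also have finite line variation (Appendix A.5).

### 3.2 Core Optimization Step

The inputs are $\theta_0$, $\delta$, $\varepsilon$ and an integer $\Lambda$ of logarithmic size. With a sufficiently large absolute constant $C_1$, set
$$R=\frac{\delta}{12\sqrt\Lambda},\quad \sigma=\frac{\varepsilon R}{8},\quad \mu=\frac1{1800\,d\Lambda},\quad \tau=\frac{\mu}{\sqrt\Lambda},\quad K=\frac{2d\Lambda}{\mu},\quad n=\Big\lceil\frac{C_1(d+\Lambda)}{\tau^2}\Big\rceil .$$

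A state $(\theta,m,A)$ consists of an *anchor* $\theta$, a center $m$ and an invertible matrix $A$. Its probes are $Y=m+AZ$ with $Z\sim\mathcal N(0,I)$. Its *spread* is
$$\rho=\big(\mathbb E\|Y-\theta\|^2\big)^{1/2}=\big(\|m-\theta\|^2+\|A\|_F^2\big)^{1/2}.$$

**Step 1: Probing.** A probe is scored by
$$a_\theta(y)=\mathbb 1\{\mathcal L(y)+\varepsilon\|y-\theta\|\le\mathcal L(\theta)+\sigma\}.$$
A *batch* of $n$ independent probes gives empirical means $\hat p,\hat g,\hat H$ for
$$p=\mathbb E\,a_\theta(Y),\qquad g=\mathbb E[a_\theta(Y)Z],\qquad H=\mathbb E[a_\theta(Y)(ZZ^\top-I)].$$

**Step 2: Shifting or stretching.** If $\hat g$ is large, the center moves toward the barycenter of the successful probes. Otherwise the cloud is stretched in a direction where this loses little mass. If there is no such direction, the method stops.

**Step 3: Re-anchoring.** Draw $8\Lambda$ independent probes as candidates. A candidate $Y$ is *eligible* if $a_\theta(Y)=1$ and $\|Y-\theta\|\ge\rho/2$. In the first call only, eligibility instead means $Y\in B(\theta_0,\delta)$. For each eligible candidate, run a batch at the state $(Y,Y,e^{-\Lambda}A)$. Adopt the first such state with $\hat p\ge0.98$. If there is none, terminate with output $\theta$.

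**Algorithm 1: StretchStep**

1. Start from $(\theta_0,\theta_0,RI/\sqrt d)$ and re-anchor.
2. Begin a *phase* by setting $k=0$.
3. While $\rho<R$ and $k<K$, run a batch and take the first action that applies:
   - **Shift.** If $\|\hat g\|\ge3\tau$, set $m\leftarrow m+\tau A\hat g/\|\hat g\|$.
   - **Stretch.** If $\lambda_{\max}(\hat H)\ge-6\mu$, with unit top eigenvector $u$, set $A\leftarrow A\exp(\mu uu^\top)$ and $k\leftarrow k+1$.
   - **Stop.** Output $\theta$.
4. Re-anchor and return to line 2.

## 4 Theoretical Analysis

We first show why PolyStep's guarantee needs replacing. We then state the main theorem, specialize it to piecewise-smooth losses, and give two lower bounds. Appendix A contains every proof not given in full here.

### 4.1 Blockwise Probing Can Stall

**Proposition 4.1.** *Both conclusions of Theorem 4.3 of Anonymous (2026) fail for a bounded, Lipschitz, piecewise-affine loss.*

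*Proof.* Take $d=6$ with three blocks of size two. Let $\mathcal L(\theta)$ be the median of coordinates $1$, $3$ and $5$, clipped to $[-M,M]$, where $M$ exceeds twice the largest probe radius. Start at $0$.

A PolyStep probe changes only one block, so every probe has loss $0$. The softmax weights are uniform and the orthoplex vertices sum to zero. Hence all iterates equal $0$.

In the unclipped region, $\mathcal L(\theta+sw)=\mathcal L(\theta)+s$ for $w=e_1+e_3+e_5$. Every smoothed gradient at $0$ at the probe scale therefore has norm at least $1/\sqrt3$. The conservative gradient at $0$ is $\operatorname{conv}\{e_1,e_3,e_5\}$, which excludes $0$. ∎

The example also has $\chi_\delta(0)\ge1/\sqrt3$ for small $\delta$, so our weaker criterion does not rescue the claim.

### 4.2 Convergence Under Finite Line Variation

**Theorem 4.2 (Near-linear evaluation complexity).** *There are absolute constants $C_0,C$ with the following property. Let*
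$$\Delta\ge\max\Big\{\delta\varepsilon,\ \sup_{B(\theta_0,\delta)}\mathcal L-\inf\mathcal L\Big\}.$$
*Suppose $\operatorname{var}_\delta\le V$ on a set that contains $\theta_0$ and, almost surely, all anchors. The sublevel set $\{\mathcal L\le\sup_{B(\theta_0,\delta)}\mathcal L\}$ always contains them. If*
$$\Lambda\ge C_0\log\frac{2d(\Delta+V)}{\delta\varepsilon},\tag{1}$$
*then, with probability at least $1-e^{-\Lambda/2}$, Algorithm 1 outputs a $(\delta,\varepsilon)$-stationary point after at most*
$$C\,d^5\Lambda^8\,\frac{\Delta}{\delta\varepsilon}$$
*evaluations.*

*Proof sketch.* At a non-stationary anchor, $a_\theta$ is locally nondecreasing in some direction. In that direction, the successful probes cannot have both a small mean and a contracted second moment, so the method does not stop.

The stretches of one phase lose at most $1\%$ of the cloud's mass. Re-anchoring restores that mass, because a loss of finite line variation is nearly constant around a typical probe at a much smaller scale. Each phase either lowers the loss or gains more volume than re-anchoring gives up. A potential combining loss and log-volume therefore falls by $\sigma$ per phase. See Appendices A.1–A.4.

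**Why jumps are cheap.** The certificate and the mass estimates are expressed in the cloud's own coordinates. A thin region between two jumps is therefore no harder to probe than a round one. We need no assumption on how the jump surfaces meet.

### 4.3 Corollary: Piecewise-Smooth Losses

**Definition 4.3.** A bounded Borel loss is *piecewise smooth* if it is $C^1$ outside a closed set $\mathcal D$, where $\mathcal D$ has dimension at most $d-1$ and is definable in an o-minimal structure, and $\nabla\mathcal L$ is bounded on $B\setminus\mathcal D$ for every ball $B$.

This is Definition 4.2 of Anonymous (2026), reading its Lipschitz bound as uniform on compact subsets of $\mathbb R^d$.

Let $\partial^c\mathcal L(\theta)$ be the convex hull of the limits of $\nabla\mathcal L(y)$ as $y\to\theta$ outside $\mathcal D$. Where $\mathcal D$ is a $C^1$ hypersurface and the loss jumps, the *uphill normal* is the unit normal pointing to the higher side. Let $\mathcal N(\theta)$ be the set of limits of uphill normals at points tending to $\theta$. We write cone for the convex conic hull, with $\operatorname{cone}\emptyset=\{0\}$.

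Fix $\alpha\in(0,1)$ and a positive bound $\Delta\ge\sup\mathcal L-\inf\mathcal L$. Take $C_0\ge4$ to be an integer. For $j=1,2,\dots$, run Algorithm 1 from $\theta_0$ with
$$\delta_j=2^{-\alpha(j+2)},\qquad \Lambda_j=C_0j,\qquad \varepsilon_j=\frac{Cd^5\Lambda_j^8\Delta}{2^j\delta_j}.$$
If run $j$ would exceed $2^j$ evaluations, output its current anchor. For $2^{j+1}\le T<2^{j+2}$, let $\hat\theta_T$ be the output of run $j$. It is available after $T$ evaluations in total.

**Corollary 4.4.** *Let $\mathcal L$ be piecewise smooth. Suppose that the anchors remain almost surely in a fixed compact set, or that $\nabla\mathcal L$ is bounded outside $\mathcal D$.*

1. *Almost surely, and also in expectation,*
$$\chi_{T^{-\alpha}}(\hat\theta_T)^2=O\big(T^{2\alpha-2}\log^{16}T\big).$$
*At radius $T^{-1/2}$ this is $\tilde O(1/T)$.*
2. *Almost surely, every limit point $\theta^\star$ of $(\hat\theta_T)$ satisfies $0\in\partial_\delta\mathcal L(\theta^\star)$ for all $\delta>0$.*
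3. *If such a point has $0\notin\operatorname{conv}\mathcal N(\theta^\star)$, then*
$$0\in\partial^c\mathcal L(\theta^\star)+\operatorname{cone}\mathcal N(\theta^\star).$$
*If $\mathcal L$ is continuous near $\theta^\star$, then $\theta^\star$ is Clarke-stationary.*

A first-order condition at jumps needs the cone term. For example, $-s+\mathbb 1\{s>0\}$ has a strict local minimum at $0$, although all nearby derivatives equal $-1$.

### 4.4 Optimality

**Theorem 4.5 (Matching lower bound).** *Let $d\ge4$ and let $\Delta/(\delta\varepsilon)$ be sufficiently large. Consider Lipschitz semialgebraic losses with $\sup_{B(0,\delta)}\mathcal L-\inf\mathcal L\le\Delta$ and $\operatorname{var}_\delta\le\Delta$ everywhere. Any randomized algorithm that finds a $(\delta,\varepsilon)$-stationary point of every such loss with probability at least $2/3$ needs $\Omega(\Delta/(\delta\varepsilon))$ evaluations in the worst case.*

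**Proposition 4.6 (A prescribed kernel is harder).** *Fix a $C^2$ probability density $\psi$ supported in the unit ball. For small $\varepsilon$, there is a family of piecewise-affine losses with $\Delta\le2$ and $V=O(\varepsilon^{-3})$ at $\theta_0=0$, $\delta=1$, on which finding $\theta$ with $\|\nabla\mathcal L_\psi(\theta)\|\le\varepsilon$ with probability at least $2/3$ needs $\Omega(\varepsilon^{-2})$ evaluations.*

On the same family, Theorem 4.2 uses $\tilde O(\varepsilon^{-1})$ evaluations.

## 5 Discussion

### 5.1 Limitations

**Dimension and precision.** The factor $d^5$ and the constants are too large for current networks, and we report no experiments. We count evaluations in exact arithmetic, and $A$ may become very ill-conditioned.

**Noise.** The loss must be deterministic, as with a fixed training set. Fresh minibatches are not covered.

**Plateaus.** A point within distance $\delta$ of an open flat region has zero residual. The theorem is therefore uninformative for piecewise-constant losses.

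### 5.2 Future Directions

We do not know the best power of $d$ compatible with the rate $1/(\delta\varepsilon)$. We also do not know whether the dependence on $\log V$ can be removed, which would extend the rate to all bounded Borel losses.

## 6 Conclusion

In every fixed dimension $d\ge4$, finding a $(\delta,\varepsilon)$-stationary point from forward passes takes $\tilde\Theta(\Delta/(\delta\varepsilon))$ evaluations. The upper bound allows jumps, while the lower bound uses only continuous losses.

## A Proofs

In Appendices A.1–A.4 we assume the hypotheses of Theorem 4.2. We write $S$ for a standard normal variable and $\varphi$ for its density. Three facts are used repeatedly.

**Absorbing polynomials.** By (1), $\Lambda\ge C_0\log2$, and each of $d$, $\Delta/(\delta\varepsilon)$ and $V/(\delta\varepsilon)$ is at most $e^{\Lambda/C_0}$. Only finitely many polynomials in these quantities and $\Lambda$ occur below. We take $C_0$ large enough that each is at most $e^{\Lambda/4}$.

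**Locality.** Every state has $\rho\le2R$. Indeed, the initial spread is $R$, moves occur only when $\rho<R$, a move multiplies $\rho$ by at most $\max\{1+\tau,e^\mu\}\le2$, and re-anchoring reduces it. The map $Z\mapsto\|Y-\theta\|$ is thus $2R$-Lipschitz with mean at most $2R$. Since $2R(1+2\sqrt\Lambda)\le\delta/2$, Gaussian concentration gives
$$\Pr\big(\|Y-\theta\|\ge\delta/2\big)\le e^{-2\Lambda}.\tag{2}$$

**Batch accuracy.** Call a batch *accurate* if $|\hat p-p|$, $\|\hat g-g\|$ and $\|\hat H-H\|_{\rm op}$ are all at most $\tau$. For a unit vector $u$, the variables
$$a_\theta(Y),\qquad a_\theta(Y)\langle Z,u\rangle,\qquad a_\theta(Y)(\langle Z,u\rangle^2-1)$$
have sub-exponential norms bounded by an absolute constant. By Bernstein's inequality, each empirical mean errs by more than $\tau/2$ with probability at most $2e^{-cn\tau^2}$.

The unit sphere has a $1/4$-net of size at most $9^d$. The norm of a vector or symmetric matrix is at most twice the maximum absolute value of its linear or quadratic form on that net (Vershynin, 2018, Sections 2.8 and 4.4). For large $C_1$, each batch is therefore accurate with conditional probability at least $1-e^{-\Lambda}$.

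### A.1 The Stationarity Certificate

**Lemma A.1.** *We have $\chi_\delta(\theta)\ge\varepsilon$ if and only if some unit vector $w$ satisfies $\partial_w\mathcal L\le-\varepsilon$ as a distribution on $B(\theta,\delta)$. In that case, outside a null set, $a_\theta$ is nondecreasing along every chord of this ball in direction $w$.*

*Proof.* The distributional inequality says exactly that $\langle v,w\rangle\le-\varepsilon$ for all $v\in\partial_\delta\mathcal L(\theta)$. This implies $\chi_\delta(\theta)\ge\varepsilon$. Conversely, take $w=-v_0/\|v_0\|$, where $v_0$ is the element of least norm in this closed convex set.

The function $f=\mathcal L+\varepsilon\|\cdot-\theta\|$ then has $\partial_wf\le0$. Its mollifications are nonincreasing along $w$ on smaller concentric balls, and they converge to $f$ almost everywhere. Finally, $a_\theta$ is the indicator of a sublevel set of $f$. ∎

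**Lemma A.2.** *If the Stop action is taken after an accurate batch, then $\chi_\delta(\theta)<\varepsilon$.*

*Proof.* Accuracy and the two failed tests give $\|g\|<4\tau$ and $\lambda_{\max}(H)<-5\mu$. Hence
$$\sqrt\Lambda\,\langle g,u\rangle+u^\top Hu<-\mu\qquad\text{for every unit vector }u.\tag{3}$$

Suppose $\chi_\delta(\theta)\ge\varepsilon$, and take $w$ from Lemma A.1. Put $u=A^{-1}w/\|A^{-1}w\|$ and write $Z=Su+Z_\perp$ with $Z_\perp\perp u$. The left side of (3) equals $\mathbb E[a_\theta(Y)q(S)]$, where
$$q(s)=\sqrt\Lambda\,s+s^2-1.$$

For fixed $Z_\perp$, increasing $S$ moves $Y$ in direction $w$. So for almost every $Z_\perp$ there is $s_0\in[-\infty,\infty]$ such that $a_\theta(Y)=\mathbb 1\{S\ge s_0\}$ for almost every $S$ with $Y\in B(\theta,\delta)$. Moreover,
$$\int_{s_0}^\infty q(s)\varphi(s)\,ds=(\sqrt\Lambda+s_0)\varphi(s_0)\ge-e^{-\Lambda/2}.$$
Indeed, the integral vanishes for $s_0=\pm\infty$. It is negative only when $s_0=-\sqrt\Lambda-t$ with $t>0$, and its absolute value is then at most $e^{-\Lambda/2}te^{-t^2/2}$.

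Integrate over $Z_\perp$. Since $\mathbb Eq(S)^2=\Lambda+2$, Cauchy–Schwarz and (2) give
$$\begin{aligned}\mathbb E[a_\theta(Y)q(S)]&\ge-e^{-\Lambda/2}-\mathbb E\big[|q(S)|\,\mathbb 1\{Y\notin B(\theta,\delta)\}\big]\\&\ge-e^{-\Lambda/2}-\sqrt{\Lambda+2}\,e^{-\Lambda}\ \ge\ -\mu.\end{aligned}$$
This contradicts (3). ∎

### A.2 Mass During a Phase

**Lemma A.3.** *Suppose a phase starts with $p\ge0.97$. As long as its batches are accurate, $p\ge0.96$ and its while loop uses at most $\tau^{-2}$ batches.*

*Proof.* For a shift, let $v=\hat g/\|\hat g\|$ and $P(t)=\mathbb E\,a_\theta(m+tAv+AZ)$. Differentiating the Gaussian density gives
$$P'(0)=\langle g,v\rangle\ge2\tau,\qquad |P''(t)|\le\mathbb E|S^2-1|\le2.$$
A shift therefore increases $p$ by at least $\tau^2$.

For a stretch, let $P(t)=\mathbb E\,a_\theta(m+A\exp(tuu^\top)Z)$. The component of $\exp(tuu^\top)Z$ along $u$ has density $e^{-t}\varphi(e^{-t}s)$. Differentiating this density gives
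$$P'(0)=u^\top Hu\ge-7\mu,\qquad |P''(t)|\le\mathbb E\big|(S^2-1)^2-2S^2\big|\le4.$$
A stretch therefore decreases $p$ by at most $9\mu^2$.

All stretches together lose at most $9\mu^2K=0.01$, so $p\ge0.96$. Since $p\le1$, there are at most $0.04\,\tau^{-2}$ shifts. There are at most $K=\mu^{-2}/900$ stretches, and at most one further batch. ∎

### A.3 Restoring the Mass

Let $p_Y$ denote the success probability of the state $(Y,Y,e^{-\Lambda}A)$. Call a candidate $Y$ *good* if it is eligible and $p_Y\ge0.99$.

**Lemma A.4.** *In the first re-anchoring call, and in every later call with $p\ge0.96$, some candidate is good with conditional probability at least $1-e^{-\Lambda}$.*

*Proof.* **Step 1: The loss is nearly constant at the smaller scale.** If $f$ has variation at most $V$ on an interval $I$, then for $t>0$,
$$\int\mathbb 1\{s,s+t\in I\}\,|f(s+t)-f(s)|\,ds\le tV.\tag{4}$$
To see this, write $s=s'+kt$ with $s'\in[0,t)$ and $k\in\mathbb Z$, and sum over $k$ first.

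Let $Y'=Y+e^{-\Lambda}AZ'$, where $Z'$ is an independent standard Gaussian. Condition on $Z'$ and on the component of $Z$ orthogonal to $Z'$. Then $Y$ and $Y'$ lie on a fixed line, at parameters $S$ and $S+e^{-\Lambda}\|Z'\|$. Given $Z'$, the offset of this line has a density, so the variation bound applies almost surely. By (4) and $\varphi\le1$,
$$\mathbb E\big[|\mathcal L(Y')-\mathcal L(Y)|\,\mathbb 1\{Y,Y'\in B(\theta,\delta)\}\big]\le e^{-\Lambda}\sqrt d\,V.$$

Since $\varepsilon R/16=\sigma/2$, the event $a_Y(Y')=0$ implies one of the following:

- $\|Y-\theta\|\ge\delta/2$;
- $\|Y'-Y\|>R/16$;
- both points lie in $B(\theta,\delta)$ and their losses differ by more than $\sigma/2$.

We have $\mathbb E\|Y'-Y\|\le2Re^{-\Lambda}$. By (2) and Markov's inequality,
$$\mathbb E(1-p_Y)\le e^{-2\Lambda}+32e^{-\Lambda}+2e^{-\Lambda}\sqrt d\,V/\sigma\le10^{-4}.$$
Hence $\Pr(p_Y<0.99)\le0.01$.

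**Step 2: Eligibility.** Every real Gaussian $W$, centered or not, satisfies $\mathbb EW^4\le3(\mathbb EW^2)^2$. Minkowski's inequality then gives $\mathbb E\|Y-\theta\|^4\le3\rho^4$. By the Paley–Zygmund inequality,
$$\Pr\big(\|Y-\theta\|\ge\rho/2\big)\ge3/16.$$
In a later call, a candidate is thus good with probability at least $3/16-0.04-0.01>1/8$. In the first call, the same bound follows from (2). The claim follows from $(7/8)^{8\Lambda}\le e^{-\Lambda}$. ∎

### A.4 Proof of Theorem 4.2

**Step 1: The potential.** Let $(\theta_i,\theta_i,A_i)$ be the state at the start of phase $i\ge1$. Then $A_1=e^{-\Lambda}RI/\sqrt d$ and $\|A_i\|_F\le2Re^{-\Lambda}$. The arithmetic–geometric mean inequality for the singular values gives $0<\det A_i\le2^d\det A_1$. Therefore
$$\Phi_i=\mathcal L(\theta_i)-\inf\mathcal L+\frac{2\sigma}{d\Lambda}\log\frac{2^d\det A_1}{\det A_i}\ \ge\ \mathcal L(\theta_i)-\inf\mathcal L\ \ge\ 0.$$
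Also, $\Phi_1\le\mathcal L(\theta_1)-\inf\mathcal L+\sigma\le\Delta+\sigma$.

Each stretch adds $\mu$ to $\log\det A$, and re-anchoring subtracts $d\Lambda$. A completed phase ends in one of two ways.

- If $\rho\ge R$, eligibility gives $\mathcal L(\theta_{i+1})\le\mathcal L(\theta_i)+\sigma-\varepsilon R/2=\mathcal L(\theta_i)-3\sigma$. The log-determinant falls by at most $d\Lambda$.
- If $k=K$, eligibility gives $\mathcal L(\theta_{i+1})\le\mathcal L(\theta_i)+\sigma$. The log-determinant rises by $K\mu-d\Lambda=d\Lambda$.

In both cases $\Phi_{i+1}\le\Phi_i-\sigma$. Hence there are at most $\Delta/\sigma+2$ phases, and $\mathcal L(\theta_i)\le\mathcal L(\theta_1)$ for every $i$. This holds on every run, which proves the claim about the sublevel set.

**Step 2: Failure probability.** A *failure* is an inaccurate batch or a re-anchoring call with no good candidate. Before the first failure, every call adopts a state, and that state has $p\ge0.97$, because $\tau\le0.01$. Lemmas A.3 and A.4 therefore apply inductively.

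Up to and including the first failure, the total number of batches and calls is at most
$$Q=(\Delta/\sigma+3)(\tau^{-2}+8\Lambda+2)=O\Big(d^2\Lambda^{7/2}\frac{\Delta}{\delta\varepsilon}\Big).$$
Each fails with conditional probability at most $e^{-\Lambda}$. A failure thus occurs with probability at most $Qe^{-\Lambda}\le e^{-\Lambda/2}$.

**Step 3: Output and cost.** Without a failure, the run ends through the Stop action, and its output is stationary by Lemma A.2. It uses $O(Qn)$ evaluations, where $n=O(d^3\Lambda^4)$. ∎

### A.5 Proof of Corollary 4.4

**Step 1: Line variation.** The set $\mathcal D$ is null. In each direction, almost every line therefore meets it in a null set, which is finite by o-minimality. The finite members of a definable family have uniformly bounded size (van den Dries, 1998, Chapter 3). So these intersections have at most $N$ points, for some fixed $N$.

Let $G$ bound $\|\nabla\mathcal L\|$ within distance $1$ of the anchors. Then $V=2G+2N\Delta$ is valid for every $\delta\le1$.

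**Step 2: Rate.** For all large $j$ we have $\delta_j\varepsilon_j\le\Delta$, and (1) holds because $\log2<1$. By Theorem 4.2, run $j$ finishes within its budget with residual at most $\varepsilon_j$, except with probability $e^{-C_0j/2}$.

For $2^{j+1}\le T<2^{j+2}$, we have $\delta_j\le T^{-\alpha}$ and $\varepsilon_j=O(T^{\alpha-1}\log^8T)$. The Borel–Cantelli lemma gives the almost-sure bound.

Rescaling any one kernel shows that $\chi_\delta=O(\Delta/\delta)$ everywhere. The exceptional event therefore contributes $O(T^{2\alpha}e^{-2j})=O(T^{2\alpha-2})$ to the expectation. This proves part 1.

**Step 3: Limit points.** Along a subsequence tending to $\theta^\star$, the balls $B(\hat\theta_T,T^{-\alpha})$ eventually lie in $B(\theta^\star,\delta)$. Hence $\chi_\delta(\theta^\star)=0$, which is part 2.

**Step 4: Multiplier rule.** A bounded function that is $W^{1,1}$ outside a closed set of finite $\mathcal H^{d-1}$ measure is a special function of bounded variation, with jumps in that set (Ambrosio et al., 2000, Proposition 4.4). This applies on every ball, since a definable set of dimension at most $d-1$ has locally finite $\mathcal H^{d-1}$ measure. Moreover, $\mathcal D$ is a $C^1$ hypersurface outside a set of dimension at most $d-2$. Thus
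$$D\mathcal L=\nabla\mathcal L\,dy+J\nu\,\mathcal H^{d-1}|_{\mathcal D},$$
where $J\ge0$ is the jump height and $\nu$ is the uphill normal.

Integrate this identity against kernels and use part 2. This gives vectors with $v_k+w_k\to0$, where $v_k$ is a convex combination of gradients and $w_k$ is a nonnegative combination of uphill normals, all taken in $B(\theta^\star,1/k)$. The $v_k$ are bounded, and hence so are the $w_k$.

Suppose $0\notin\operatorname{conv}\mathcal N(\theta^\star)$. Then some vector has inner product at least $1$ with all uphill normals near $\theta^\star$, so the coefficients of $w_k$ have bounded sum. By Carathéodory's theorem, $d+1$ terms suffice in each combination. Passing to a subsequence gives the inclusion in part 3.

If $\mathcal L$ is continuous near $\theta^\star$, then $J=0$ there. So $\mathcal L$ is Lipschitz near $\theta^\star$, the set $\mathcal N(\theta^\star)$ is empty, and $\partial^c\mathcal L(\theta^\star)$ is the Clarke subdifferential. ∎

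### A.6 Proof of Theorem 4.5

We first take $d=4$, $\delta=1$ and $\varepsilon=1/3$. Write points as $(s,y)\in\mathbb R\times\mathbb R^3$.

**Step 1: Construction.** Let $M\ge20$ be even. Let $\xi:\mathbb R\to\mathbb R^3$ be continuous, zero for $s\le2$, and constant for $s\ge M$. On each interval $[j,j+1]$ with $2\le j<M$, let it be affine, with independent increments uniform in $\{\pm1/20\}^3$. Then $\xi$ is $0.1$-Lipschitz. Put $r=\|y-\xi(s)\|$ and
$$b=|s|+\|y\|,\qquad f=|s-M|-M+M\big(\max\{r,6\}-10\big),\qquad \mathcal L^\xi=\min\{b,f\}.$$

If $r\le10$, then $f\le|s|\le b$, so $\mathcal L^\xi=f$. If $r\ge14$, then $f-b\ge M(r-12.1)-r\ge0$, so $\mathcal L^\xi=b$.

The loss is semialgebraic and $2M$-Lipschitz. It is at least $-5M$ everywhere and at most $2$ on the unit ball. Its gap and line variation are therefore at most $6M$.

**Step 2: Stationary points reveal the endpoint.** Consider the unit ball around $(s_0,y_0)$, and let $r_0=\|y_0-\xi(s_0)\|$. On this ball, $y-\xi(s)$ stays within $1.1$ of its central value.

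If $r_0\ge4$, let $\nu=(\xi(s_0)-y_0)/r_0$. Almost everywhere on the ball, the derivative of $r$ is then at most $-0.9$ along $(0,\nu)$ and at most $-0.35$ along $(\pm1,\nu/2)$. We distinguish three cases.

- *$r_0\le8$ and $|s_0-M|\ge1$.* Here $\mathcal L^\xi=f$. Its derivative is at most $-1$ along $(\operatorname{sign}(M-s_0),0)$ if $r_0<4$, and along $(\operatorname{sign}(M-s_0),\nu/2)$ otherwise.
- *$r_0>8$ and $|s_0|\ge1$.* Along $(-\operatorname{sign}s_0,\nu/2)$, the derivatives of $b$ and $f$ are at most $-1/2$ and $1-0.35M$, respectively.
- *$r_0>8$ and $|s_0|<1$.* Here $\xi=0$ on the ball. Along $(0,\nu)$, both derivatives are at most $-0.9$.

These directions have norm below $5/4$, so Lemma A.1 gives $\chi_1\ge0.4$ in each case. Thus $\chi_1(s_0,y_0)\le1/3$ forces $r_0\le8$ and $|s_0-M|<1$. In particular, $\|y_0-\xi(M)\|\le9$.

**Step 3: Coupling.** Choose $J$ uniformly in $\{2,\dots,M/2\}$, independently of $\xi$. Let $\xi'$ agree with $\xi$ up to $J$ and have fresh increments afterwards. Run a $T$-query algorithm on both losses with the same random seed.

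The queries of the run on $\xi$ are independent of $J$ and of the fresh increments. A sum of $k$ random signs takes any given value with probability $O((1+k)^{-1/2})$. Hence each query $(s,y)$ of this run satisfies
$$\Pr\big(s>J,\ \|y-\xi'(s)\|\le14\ \big|\ \xi,\text{seed}\big)\le\frac{O(1)}M\sum_{\substack{2\le j\le M/2\\ j<s}}\big(1+\min\{s,M\}-j\big)^{-3/2}=O(1/M).$$
The same bound holds with $\xi$ and $\xi'$ exchanged.

The first query that receives different answers is made by both runs. It has $s>J$, and $y$ lies within $14$ of $\xi(s)$ or $\xi'(s)$. So the runs differ with probability $O(T/M)$.

Both runs succeed with probability at least $1/3$. If they also coincide, Step 2 gives $\|\xi(M)-\xi'(M)\|\le18$, an event of probability $O(M^{-3/2})$. Therefore
$$1/3\le O(T/M)+O(M^{-3/2}),$$
and $T=\Omega(M)$.

**Step 4: Scaling.** For general parameters, use the loss $3\delta\varepsilon\,\mathcal L^\xi(\cdot/\delta)$, with $M$ the largest even integer at most $\Delta/(18\delta\varepsilon)$. For $d>4$, let the loss ignore the extra coordinates. ∎

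### A.7 Proof of Proposition 4.6

The losses depend only on the first coordinate $s$. Let $\kappa$ be the corresponding marginal of $\psi$, and draw a uniform sign $\varsigma$.

Split $[-3,3]$ into $\lceil\varepsilon^{-3}\rceil$ equal cells. On the cell with midpoint $s_j$, let $W$ equal an independent Bernoulli variable of mean $1/2+3\varsigma\varepsilon s_j$. Put $W=1/2$ elsewhere, and let $\mathcal L=|s|+W$. The bounds on $\Delta$ and $V$ are immediate.

Let $\bar W=1/2+3\varsigma\varepsilon s\,\mathbb 1\{|s|\le3\}$. The integrals of $W-\bar W$ over the cells are independent and centered, with total variance $O(\varepsilon^3)$. By Kolmogorov's maximal inequality, the primitive of $W-\bar W$ is uniformly $O(\varepsilon^{3/2})$ with probability at least $0.99$. On this event, integration by parts gives, for small $\varepsilon$,
$$\sup_s\big|(W_\kappa-\bar W_\kappa)'(s)\big|\le\|\kappa''\|_1\,O(\varepsilon^{3/2})\le\varepsilon .$$

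Let $D$ be the derivative of the $\kappa$-smoothing of $|s|$. For $|s|\ge2$, we have $|D(s)|=1$ and $\bar W_\kappa'(s)=O(\varepsilon)$, so $|\mathcal L_\kappa'(s)|>\varepsilon$. For $|s|<2$, we have $\bar W_\kappa'(s)=3\varsigma\varepsilon$, so $|\mathcal L_\kappa'(s)|\le\varepsilon$ forces $\operatorname{sign}D(s)=-\varsigma$.

A successful algorithm thus identifies $\varsigma$ with probability at least $2/3-0.01$. Each query adds $O(\varepsilon^2)$ to the Kullback–Leibler divergence between the two transcript laws. Pinsker's inequality gives $T=\Omega(\varepsilon^{-2})$. ∎
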